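\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\begin{document}

\title{\textsc{On Dykstra's algorithm for a line and a square:
a short proof of the stalling theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
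\maketitle

\begin{abstract}
Bauschke, Burachik, Herman, and Kaya showed that Dykstra's algorithm for a
line and a square behaves in one of three ways: it stops at once, it follows
the method of alternating projections forever, or it first stalls at a
corner for an explicitly known number of steps.

We give a short and self-contained proof. The points that are projected onto
the square stay in a quadrant where the algorithm reduces to one scalar
recursion, whose solution is an arithmetic progression followed by geometric
convergence. This yields the stalling time, the exit point, the limit, and
the exact rate. We close with a look at hyperplanes and cubes.
\end{abstract}

\section{Introduction}

Throughout,
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space and $z\in X$,}
\end{empheq}
while
\begin{empheq}[box=\mybluebox]{equation}
\text{$A,B\subseteq X$ are closed convex sets with a common point.}
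\end{empheq}
\emph{Dykstra's algorithm} approximates the projection $P_{A\cap B}z$ using
only $P_A$ and $P_B$. It starts from $b_0:=z$ and $p_0:=q_0:=0$, and its
$k$th round, for $k\geq 1$, is
\begin{subequations}\label{e:dyk}
\begin{align}
a_k&=P_A(b_{k-1}+p_{k-1}), & p_k&=b_{k-1}+p_{k-1}-a_k,\\
b_k&=P_B(a_k+q_{k-1}), & q_k&=a_k+q_{k-1}-b_k.
\end{align}
\end{subequations}
Boyle and Dykstra \cite{BD} proved that $(a_k)$ and $(b_k)$ converge in norm
to $P_{A\cap B}z$. Omitting the corrections $p_k$ and $q_k$ gives the
\emph{method of alternating projections (MAP)}. We say that Dykstra's
algorithm \emph{follows MAP from $b_m$ on} if
\begin{equation}\label{e:map}
(\forall k\geq m)\quad a_{k+1}=P_Ab_k
\;\;\text{and}\;\; b_{k+1}=P_Ba_{k+1}.
\end{equation}
Both identities always hold for $k=0$. Thus \eqref{e:map} with $m=1$ says
that the two methods, started at $z$, \emph{coincide}.

Bauschke, Burachik, Herman, and Kaya \cite{BBHK} compared the two methods for
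a line and a square. Their analysis culminates in the stalling theorem
\cite[Theorem~4.5]{BBHK}: the sequence $(b_k)$ may rest at a corner for an
explicit, arbitrarily large number of rounds, after which it follows MAP.
Their proof tracks $a_k$, $b_k$, and $q_k$ during the stall, at the exit, and
afterwards. It takes six lemmas and a corollary \cite[Section~3]{BBHK}, and
it obtains the limit from the Boyle--Dykstra theorem. More recently, Vestini
and Kempf \cite[Theorem~1]{VK} computed the length of a stall, once it has
been detected, when the algorithm cycles through halfspaces. That result
does not address the subsequent agreement with MAP.

\emph{Our aim is to derive the stalling theorem, together with its
counterpart without stalling, from a single lemma that is proved by one short
induction.}

We work with the point $x_k=a_k+q_{k-1}$ to which $P_B$ is applied. This
change of variable is known: it underlies the description of Dykstra's
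algorithm for an affine subspace and a cone as a dual gradient method (see
Malick \cite{Malick} and also \cite{HM}). The coordinates of $x_k$ also occur
in the computations in \cite{BBHK}, and both \cite{BBHK} and \cite{VK} use
the fact that the corrections change by constant increments during a stall.
The simplification comes from observing that $(x_k)$ never leaves a certain
quadrant, on which its first coordinate obeys one recursion in all three
phases. Apart from elementary properties of projections, we need only the
following textbook result.

\begin{fact}\label{f:proj}
{\rm\bf (projection theorem)} (See \cite[Theorem~3.16]{BC}.)
Let $C\subseteq X$ be nonempty, closed, and convex. Set
$N_C(y):=\{w\in X\mid \sup\scal{w}{C-y}\leq 0\}$ if $y\in C$, and
$N_C(y):=\varnothing$ otherwise. Then $y=P_Cx$ if and only if
$x-y\in N_C(y)$.
\end{fact}

Section~\ref{s:finite} gives a direct proof of the finite convergence
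criterion of \cite{BBHK}. The scalar recursion is derived in
Section~\ref{s:aux} and solved in Section~\ref{s:main}.
Section~\ref{s:conc} discusses higher dimensions. As in \cite{BBHK}, the
$i$th coordinate of a vector $x$ is written $x(i)$.

\section{Finite convergence via a stationary state}
\label{s:finite}

This section serves only the finite cases. The proof of the stalling theorem
is independent of it.

\begin{theorem}\label{t:finite}
{\rm\bf (finite convergence)} (See \cite[Theorem~2.4]{BBHK}.)
Assume that $z-P_Az\in N_A(P_BP_Az)$, as is the case when $A$ is affine and
contains $P_BP_Az$. Then Dykstra's algorithm and MAP coincide, and
$b_1=a_2=b_2=\cdots=P_{A\cap B}z$.
\end{theorem}
\begin{proof}
Note that $b_1=P_BP_Az$ and $p_1=z-P_Az$. If $A$ is affine and $b_1\in A$,
then indeed $p_1\in(A-A)^\perp=N_A(b_1)$.

Now $p_1\in N_A(b_1)$ and $q_1\in N_B(b_1)$ give $b_1\in A\cap B$ and
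$P_A(b_1+p_1)=b_1=P_B(b_1+q_1)$. Hence $a_2=b_1$ and
$(b_2,p_2,q_2)=(b_1,p_1,q_1)$, so Dykstra's algorithm remains at $b_1$, as
does MAP. Finally, $z-b_1=p_1+q_1\in N_{A\cap B}(b_1)$, and
Fact~\ref{f:proj} yields $b_1=P_{A\cap B}z$.
\end{proof}

\section{Line and square: set up and a scalar recursion}
\label{s:aux}

In this section and the next, $X=\RR^2$, $A$ is a line, and $B=[-1,1]^2$.
Unless stated otherwise, we use the normalization of \cite{BBHK}, namely
\begin{empheq}[box=\mybluebox]{equation}\label{e:setup}
\begin{gathered}
A=u+\{v\}^\perp,\quad \|v\|=1,\quad v(1)>0,\quad v(2)>0,\\
u=(\omega,1),\quad -1<\omega\leq 1.
\end{gathered}
\end{empheq}
Put $\sigma:=v(1)^2\in\left]0,1\right[$ and, for $k\geq 1$,
\begin{empheq}[box=\mybluebox]{equation}\label{e:x}
x_k:=a_k+q_{k-1}=b_k+q_k
\quad\text{and}\quad \xi_k:=x_k(1).
\end{empheq}
Then $x_1=a_1$ and $b_k=P_Bx_k$. Every $p_k$ is a multiple of $v$, so it has
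no effect on the projection onto $A$:
\begin{equation}\label{e:a}
a_{k+1}=P_Ab_k=b_k+\scal{u-b_k}{v}v.
\end{equation}
Subtracting $x_k=b_k+q_k$ from $x_{k+1}=a_{k+1}+q_k$ eliminates $q_k$ as
well:
\begin{equation}\label{e:step}
x_{k+1}-x_k=a_{k+1}-b_k=\scal{u-b_k}{v}v.
\end{equation}

\begin{lemma}\label{l:key}
Assume that $a_1$ lies in the quadrant
$Q:=\left]-\infty,\omega\right[\times\left]1,+\infty\right[$.
Then, for every $k\geq 1$, we have $x_k\in Q$,
\begin{equation}\label{e:rec}
b_k=\big(\max\{\xi_k,-1\},1\big),
\quad\text{and}\quad
\xi_{k+1}=\xi_k+\sigma\big(\omega-\max\{\xi_k,-1\}\big)>\xi_k.
\end{equation}
Moreover, $a_{k+1}(2)>1$, and $b_{k+1}=P_Ba_{k+1}$ whenever $\xi_k\geq-1$.
\end{lemma}
\begin{proof}
Suppose that $x_k\in Q$, which is true for $k=1$. Since $-1<\omega\leq 1$,
we have $b_k=P_Bx_k=(\beta,1)$, where $\beta:=\max\{\xi_k,-1\}<\omega$.
The increment \eqref{e:step} is therefore $(\omega-\beta)v(1)v$, and both of
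its coordinates are positive. Hence $x_{k+1}(2)>1$, $a_{k+1}(2)>1$, and
\begin{equation}
\xi_k<\xi_{k+1}=\xi_k+\sigma(\omega-\beta)<\beta+(\omega-\beta)=\omega.
\end{equation}
Thus $x_{k+1}\in Q$, which completes the induction.

If $\xi_k\geq-1$, then $x_k(1)=b_k(1)$, and so $x_{k+1}(1)=a_{k+1}(1)$ by
\eqref{e:step}. As $x_{k+1}(2)$ and $a_{k+1}(2)$ both exceed $1$, we get
$P_Ba_{k+1}=P_Bx_{k+1}=b_{k+1}$.
\end{proof}

\section{Line and square: the three scenarios}
\label{s:main}

We now obtain all four theorems of \cite[Section~4]{BBHK}.

\subsection*{When convergence is finite}

The normalization \eqref{e:setup} is not needed here.

\begin{theorem}\label{t:rapid}
{\rm\bf (rapid convergence)} (See \cite[Theorems~4.1 and~4.2]{BBHK}.)
If $a_1\in B$, or if $A$ is parallel to a side of $B$, then Dykstra's
algorithm and MAP coincide, and $b_1=a_2=b_2=\cdots=P_{A\cap B}z$.
In the first case, $a_1=b_1$ as well.
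\end{theorem}
\begin{proof}
In the first case, $b_1=a_1\in A$. In the second, the coordinate that is
constant on $A$ lies in $[-1,1]$ and is unchanged by $P_B$, so again
$b_1\in A$. Thus Theorem~\ref{t:finite} applies.
\end{proof}

\subsection*{When convergence is infinite, with or without stalling}

In the next result, the case $a_1(1)\leq-1$ is the stalling theorem
\cite[Theorem~4.5]{BBHK}, and the case $a_1(1)>-1$ is
\cite[Theorem~4.3]{BBHK}.

\begin{theorem}\label{t:main}
{\rm\bf (stalling, then MAP)}
Assume that $a_1(1)<u(1)$ and $a_1(2)>1$. Put
\begin{equation}
\delta:=\big(u(1)+1\big)v(1)^2
\quad\text{and}\quad
n:=\begin{cases}
1+\big\lfloor(-1-a_1(1))/\delta\big\rfloor, &\text{if $a_1(1)\leq-1$;}\\
0, &\text{otherwise.}
\end{cases}
\end{equation}
Then:
\begin{enumerate}
\item $b_k=(-1,1)$ for $1\leq k\leq n$.
\item $b_{n+1}=(a_1(1)+n\delta,1)\neq(-1,1)$.
\item Dykstra's algorithm follows MAP from $b_{n+1}$ on. In particular, the
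two methods coincide if $a_1(1)>-1$.
\item $u-b_{k+1}=v(2)^2(u-b_k)$ for every $k>n$.
\item $(a_k)$ and $(b_k)$ converge to $u=P_{A\cap B}z$ without ever
reaching it.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:key}, the sequence $(\xi_k)$ increases from $\xi_1=a_1(1)$,
and it does so in steps of $\sigma(\omega+1)=\delta$ as long as
$\xi_k\leq-1$. Since $n$ is the least nonnegative integer with
$a_1(1)+n\delta>-1$, we have $\xi_{n+1}=a_1(1)+n\delta$, and $\xi_k>-1$
exactly when $k>n$. Lemma~\ref{l:key} and \eqref{e:a} now give (i)--(iii).

For $k>n$, \eqref{e:rec} reads $b_k=(\xi_k,1)$ and
$\omega-\xi_{k+1}=(1-\sigma)(\omega-\xi_k)$, which is (iv). Hence $b_k\to u$
and $a_{k+1}=P_Ab_k\to u$. No term equals $u$, because $b_k(1)<\omega$ and
$a_k(2)>1$ for all $k\geq 1$. Finally, let $y\in A\cap B$. Since
$y(2)\leq u(2)<a_1(2)$, the point $u$ lies between $y$ and $a_1=P_Az$ on the
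line $A$. By Pythagoras, $\|z-u\|\leq\|z-y\|$, and (v) follows.
\end{proof}

\begin{remark}
We add three observations, of which the first two recover
\cite[Remark~4.6]{BBHK}.
\begin{enumerate}
\item The step $\delta$ does not depend on $z$. Hence $n\to+\infty$ as
$a_1(1)\to-\infty$.
\item If $n\geq 1$, then
$b_{n+1}(1)=\xi_n+\delta\leq-1+\delta=a_{n+1}(1)$, with equality exactly when
$(-1-a_1(1))/\delta$ is an integer. On the other hand, the MAP iterates
$(P_BP_A)^kz$, $k\geq 1$, begin with $(-1,1)$ and $(-1+\delta,1)$ and then
keep moving to the right. So they skip $b_{n+1}$ unless this quotient is an
integer.
\item Up to symmetry, our results cover every line meeting $B$ and every
starting point. Indeed, suppose that Theorem~\ref{t:rapid} does not apply,
and let $u$ be the point of $A\cap B$ nearest to $a_1$. One of the four
inequalities defining $B$ is tight at $u$ and violated at $a_1$. After a
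symmetry of the square, $u(2)=1<a_1(2)$ and $a_1(1)<u(1)$. If $u(1)=-1$, then
$b_1=u\in A$ and Theorem~\ref{t:finite} applies. Otherwise, \eqref{e:setup}
holds and Theorem~\ref{t:main} applies.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{s:conc}

The identities \eqref{e:a} and \eqref{e:step} hold for every hyperplane
$A=u+\{v\}^\perp$ with $\|v\|=1$. This lets us contribute to a question from
\cite[Section~5]{BBHK}, which asks for further cases where MAP finds the
projection. Let $X=\RR^d$, $B=[-1,1]^d$, $e:=(1,\ldots,1)$, and
$s_k:=\scal{u-b_k}{v}$. Inequalities and minima of vectors are taken
coordinatewise. By changing the sign of $v$ and then reflecting coordinates,
we can always arrange that $s_1\geq 0$ and $v\geq 0$.

\begin{proposition}\label{p:cube}
{\rm\bf (hyperplane and cube)}
Assume that $s_1\geq 0$, $v\geq 0$, and $x_m\geq-e$ for some $m\geq 1$. Then
Dykstra's algorithm follows MAP from $b_m$ on. In particular, the two methods
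coincide if $P_Az\geq-e$.
\end{proposition}
\begin{proof}
Since $P_B$ is nonexpansive,
$s_k-s_{k+1}=\scal{b_{k+1}-b_k}{v}\leq\|x_{k+1}-x_k\|=|s_k|$.
By induction, every $s_k$ is nonnegative. For $k\geq m$, the points $x_k$,
$x_{k+1}$, and $a_{k+1}$ are therefore $\geq-e$, and $P_B$ acts on them as
$\min\{\cdot,e\}$. Hence
\[
b_{k+1}=\min\{x_k+s_kv,e\}
=\min\big\{\min\{x_k,e\}+s_kv,e\big\}=P_Ba_{k+1}.\qedhere
\]
\end{proof}

In contrast to the planar case, the two methods need not agree eventually.

\begin{example}
{\bf (never MAP)}
Let $d=3$, $A=\{x\mid\scal{x}{e}=1\}$, and $z=(-2,3,0)\in A$. Put
$t_k:=1-(2/3)^{k-1}$. Induction with \eqref{e:step} gives $x_k=z+t_ke$,
$b_k=(-1,1,t_k)$, and $a_{k+1}=b_k+\tfrac13(1-t_k)e$. Thus
$(P_Ba_{k+1})(1)>-1=b_{k+1}(1)$ for every $k\geq 1$.
\end{example}

Two questions are not addressed here.
\begin{itemize}
\item If $A$ has codimension at least two, then $(x_k)$ need not move along a
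line. What replaces Proposition~\ref{p:cube} in that case?
\item For which polyhedra $B$ does Dykstra's algorithm eventually follow MAP,
for every hyperplane meeting $B$ and every starting point?
\end{itemize}

\end{document}
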